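# The Limits of Item-wise Optimism in Learning to Rank under Multinomial Logit Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ranking system often has to learn the prominence of its display positions together with the quality of its items. For multinomial logit (MNL) choice, Grant and Leslie (2023) proposed sorting items by upper confidence bounds (UCBs) and positions by point estimates, and stated an $\tilde O(K^2\sqrt{JT})$ regret bound. We show that this bound does not hold, and we determine how far the approach can be improved. The algorithm has linear regret on a fixed two-item instance, however its confidence bounds are scaled. We then allow any scaling, any length of forced initial exploration, and a broad class of estimators and confidence widths. When three or more items are all displayed, the best worst-case regret in this class is $\tilde\Theta(T^{2/3})$, the rate of explore-then-commit. If the true order of the positions is revealed, the best rate is $\tilde\Theta(T^{3/5})$, and logarithmic confidence levels still give $\Omega(T/\log T)$. Our analyses rest on an electrical description of the confidence widths, which shows that uncertainty shared by two items almost cancels the bonus that should separate them.

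## 1 Introduction

Clicks on a ranked list reflect both the items and the slots in which they appear. When the slot effects are known, sorting items by UCBs is nearly optimal. When they are unknown, it is tempting to estimate them and keep the same rule, since every slot produces data in every round. Epoch-UCB for unknown position biases (Grant and Leslie, 2023, Algorithm 3) does this. Its authors suggest that the dependence of their bound on the number of slots could be sharpened. We find that the dependence on the horizon is already unattainable.

### 1.1 Problem Definition

There are $J$ items and $K$ slots, with $J\ge K\ge2$. An action is a list $\mathbf a=(a_1,\dots,a_K)$ of distinct items, and $\mathcal A$ is the set of lists. An instance $\theta=(\boldsymbol\alpha,\boldsymbol\lambda)$ consists of attractiveness parameters and position biases, with $\lambda_1=1$. Put $\gamma_{jk}=\alpha_j\lambda_k$. The user clicks slot $k$ with probability
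$$\frac{\gamma_{a_kk}}{1+\sum_v\gamma_{a_vv}},$$
and otherwise does not click.

Let $r(\mathbf a)$ be the total click probability. The *gap* of $\mathbf a$ is $\max_{\mathbf a'}r(\mathbf a')-r(\mathbf a)$, and $Reg(T)$ is the expected sum of gaps over $T$ rounds. All regret bounds concern the set $\Theta$ of instances with every parameter in $[1/8,1]$. The proofs also use the larger set $\mathcal X$, where biases may lie in $[1/8,2]$ provided that all $\gamma_{jk}\le1$.

We fix $J,K$ and take $T$ large. Positive constants $c,C$ depend only on $J$, $K$ and the constant $C_0$ of Definition 1, and may change between occurrences.

### 1.2 On Approaches to the Problem

An *epoch* repeats one list until a user declines to click (Agrawal et al., 2019). Its mean length is at most $K+1$. The click count of item $j$ in slot $k$ during an epoch is geometric with mean $\gamma_{jk}$ (Grant and Leslie, 2023, Lemma 1).

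Here is the intuition for our results. Suppose that two items compete for slot 2, and that the bias of this slot has been calibrated from $B$ epochs. After $n\gg B$ displays there, an item has a bonus of order
$$b\sqrt{1/B+1/n}\approx b/\sqrt B+b\sqrt B/(2n),$$
where $b$ is the confidence multiplier. The first term is common to both items and does not affect their order. The second decays like $1/n$, whereas the sampling error decays like $1/\sqrt n$. The bounds can therefore be valid while the choice between the items is nearly greedy.

### 1.3 Key Contributions

First, we give a fixed instance on which the published algorithm has linear regret.

Second, we prove lower bounds for a class of *regular sorting policies*, and match them in the three cases marked $\tilde\Theta$ in Table 1. The class includes the published algorithm, its maximum likelihood version and versions with Wald-type widths.

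Third, we prove a lower bound for arbitrary policies. It shows that bounding regret by the optimism of valid item-wise UCBs cannot give a rate below $T^{2/3}$.

| Tuning allowed | Slots ordered by estimates ($J=K\ge3$) | True slot order given ($J\ge3$) |
|---|---|---|
| $b^2,m=O(\log T)$ | $\Omega(T/\sqrt{\log T})$ | $\Omega(T/\log T)$ |
| Any $b$, and $m\le T^{1/3}$ | $\Omega(T^{3/4})$ | $\tilde\Theta(T^{2/3})$ |
| Any $b$ and $m$ | $\tilde\Theta(T^{2/3})$ | $\tilde\Theta(T^{3/5})$ |

*Table 1: Best worst-case regret of regular sorting policies. Each item-slot pair receives $m$ initial epochs.*

### 1.4 Related Work

With known biases, the minimax regret is $\tilde\Theta(\sqrt{JT})$ (Chen et al., 2026). With unknown biases, a separate UCB for each item-slot pair gives $\tilde O(\sqrt{JKT})$ (Grant and Leslie, 2023, Appendix F; Chen et al., 2026). Table 1 thus measures the cost of a design choice, in a problem where $\sqrt T$ is possible. We know of no earlier lower bound specific to this design.

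The closest negative results concern nearly greedy behaviour. Banihashem et al. (2023) prove learning failures for indices within narrow confidence intervals, and their bound becomes vacuous at logarithmic confidence levels. Ours persist at logarithmic and polynomial levels. Slivkins et al. (2025) characterise greedy failure through *decoys*, which are models that agree with the truth on a suboptimal action and make it look optimal. We borrow this idea. Lattimore and Szepesvári (2017) show that optimism can miss the optimal coefficient of $\log T$, whereas here the exponent of $T$ is lost. Komiyama et al. (2017) study the exploration required by unknown biases in the position-based click model.

The link between block designs and electrical networks is classical (Bailey and Cameron, 2009), and the network facts we use are in Lyons and Peres (2016, Chapter 2). Our second upper bound adapts the block splitting of Zoghi et al. (2017) and Lattimore et al. (2018). Proposition 7 is a trade-off between regret and inference in the spirit of Simchi-Levi and Wang (2023).

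## 2 Inference

### 2.1 The Design Network

Form the complete bipartite graph on items and slots, and call its edges *cells*. We write $o$ for slot 1, so numerical vertex labels refer to items. Cell $e$ has been displayed in $n_e$ epochs and has received $N_e$ clicks.

A cut $S$ is the set of cells leaving some vertex set, and its weight is $n(S)=\sum_{e\in S}n_e$. Let $w(u,v)$ be the least weight of a cut separating $u$ from $v$.

Give items the potentials $x_j=\log\alpha_j$ and slots the potentials $x_k=-\log\lambda_k$. Then $x_o=0$, and $\log\gamma_e=\nabla x_e:=x_j-x_k$ for $e=(j,k)$. Estimates $\hat x$, with $\hat x_o=0$, are obtained by solving
$$\sum_{e\ni v}\psi_e(\nabla\hat x_e)=0\quad\text{at every vertex }v,\qquad \psi_e(z)=g(z)\big(n_e\exp(z)-N_e\big).\tag{1}$$

The choice $g(z)=\exp(-z)$ gives the fixed point of the EM scheme of Grant and Leslie (2023, Algorithm 1). The choice $g(z)=1/(1+\exp z)$ gives the maximiser of their log-likelihood. These differ in general, so we treat both.

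Let $\hat\alpha_j^e$ be the estimate after adding one click to cell $e$. The published confidence width is $\beta_j=\hat\alpha_js_j$, where
$$s_j^2=\sum_e n_e\big(\hat\alpha_j^e/\hat\alpha_j-1\big)^2.\tag{2}$$

### 2.2 Regular Estimators

Call the data *tame* if every cell has $n_e\ge1$ and $1/128\le N_e/n_e\le2$. Relative to an instance, write
$$\mathrm{err}(u,v)=|(\hat x_u-\hat x_v)-(x_u-x_v)|.$$

**Definition 1.** A rule producing estimates $\hat x$ and widths $s_j\ge0$ is *regular*, with constant $C_0$, if the following hold on tame data.

- **(R1)** $\max_v|\hat x_v|\le C_0$. Moreover, for every instance in $\mathcal X$,
$$\mathrm{err}(u,v)\le C_0\max_{S\text{ separating }u,v}\frac{\sum_{e\in S}|N_e-n_e\gamma_e|}{n(S)}.$$
- **(R2)** $C_0^{-1}\le s_j^2\,w(j,o)\le C_0$ for every item $j$.
- **(R3)** $|s_i^2-s_j^2|\le C_0/w(i,j)$ for all distinct items $i,j$.

The rule may be randomised and may depend on the history and on $T$. It is unrestricted on data that are not tame.

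**Lemma 2.** *Either estimator in (1), with the widths (2), is regular with a constant depending only on $J,K$. The same is true if $s_j^2$ is the effective resistance between $j$ and $o$ for conductances of order $n_e$, as for Wald intervals.*

The proof is in Appendix A. Property (R2) locates the error in the published analysis, which bounds $\beta_j^2$ by a multiple of $1/\max_kn_{jk}$. The correct order is $1/w(j,o)$. For an item outside slot 1, this stays bounded away from zero when one list is repeated indefinitely.

## 3 Concentration Results

We generate data from independent *tapes*, one per list. The $n$th epoch that displays a list reads the $n$th click vector on its tape.

**Lemma 3.** *Consider any epoch-based policy with regular estimates.*

*(a) There is a constant $p>0$ with the following property. For every instance in $\mathcal X$ and $\epsilon\in(0,1]$, there is an event of probability at least $p$, determined by the tapes, on which at all times $n_e/128\le N_e\le2n_e$ and*
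$$|N_e-n_e\gamma_e|\le\min\Big\{C\sqrt{n_e\log(2n_e)},\ \epsilon n_e+C/\epsilon\Big\}\tag{3}$$
*for every displayed cell. Once all cells have been displayed, it follows that $\mathrm{err}(u,v)\le C\sqrt{\log(2w)/w}$, where $w=w(u,v)$.*

*(b) With probability at least $1-1/T$, the following holds at every epoch $l\le T$ at which all $n_e\ge\log^2T$. The data are tame, and $\mathrm{err}(u,v)\le C_1\sqrt{\log T/w(u,v)}$ for a constant $C_1$.*

We call the tapes *good* on the event in (a). The proof is in Appendix B.

## 4 Decision-making Algorithms

A *sorting policy* has a warm start $m\ge1$ and a nondecreasing schedule $b_l\ge\frac12\sqrt{\log l}$. Both may depend on $T$.

Its first $Jm$ epochs cycle through the cyclic shifts of $(1,\dots,J)$, truncated to length $K$. Each cell is then displayed $m$ times. In every later epoch $l$, it computes
$$U_j=\hat\alpha_j(1+b_ls_j)$$
and assigns the items, in decreasing order of $U_j$, to the slots. Ties may be broken in any way. The slots are taken in one of three orders.

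- **(E)** Decreasing estimated bias.
- **(F)** Slot 1 first, and the others by decreasing estimated bias.
- **(O)** The true order. For this rule we restrict to instances with $\lambda_1\ge\dots\ge\lambda_K$ and use the order $1,\dots,K$.

The policy is *regular* if its estimates and widths are.

The published algorithm uses (E), the EM estimator, the widths (2) and $b_l=6\sqrt{\log(Jl^2)}$. Its experimental variant uses $b_l=\frac12\sqrt{\log(\sqrt J\,l)}$. The pseudocode does not specify an initialisation, so we allow any $m$. We take the EM scheme to be run to convergence on the current data.

## 5 Regret Bounds

We begin with the published rule. Proofs of the lower bounds are in Appendix C, and proofs of the upper bounds are in Appendix D.

**Proposition 4.** *Let $J=K=2$, $\boldsymbol\alpha=(1,1/4)$ and $\boldsymbol\lambda=(1,1/2)$. Use rule (E), the EM estimator and the widths (2). For each fixed $m$, there is an event of positive probability on which the suboptimal list is displayed forever after the warm start, for every schedule. Hence $Reg(T)=\Omega(T)$.*

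Rules (F) and (O) remove this particular trap. The next result shows that they do not restore the rate. Put
$$L=\lfloor T/(4K+4)\rfloor,\qquad b=b_L,\qquad B=m+b^2.$$

**Theorem 5.** *Every regular sorting policy satisfies the following.*

*(a) Under (E) or (F), with $J=K\ge3$,*
$$\sup_\theta Reg(T)\ge c\min\Big\{T,\ m+b\sqrt T+\frac{T}{\sqrt B}\Big\}.$$

*(b) Under (F) or (O), with $J\ge3$,*
$$\sup_\theta Reg(T)\ge c\min\Big\{T,\ m+b\sqrt T+\frac{T}{b\sqrt B}\Big\}.$$

*(c) In the setting of (b), suppose that the policy does not depend on $T$ and that $b_l^2=O(\log l)$. For each $\varepsilon>0$, some fixed instance has $Reg(T)\ge T^{1-\varepsilon}$ for infinitely many $T$.*

Adding optimism for the slots does not evade (b). Its proof also covers policies that put slot 1 first and sort the other slots by $\hat\lambda_k(1+b_ls_k)$, with slot widths obeying (R3).

**Theorem 6.** *(a) Every regular sorting policy with $m=\lceil T^{2/3}\rceil$ and $b_T=O(\sqrt{\log T})$ has $Reg(T)=O(T^{2/3}\sqrt{\log T})$, uniformly over instances.*

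*(b) Let $m\ge\log^2T$ and $b_l\equiv b\ge\log T$. Under (O), there is a regular sorting policy, with $C_0$ depending only on $J,K$, such that*
$$\sup_\theta Reg(T)\le C\Big(m+b\sqrt T+\frac{T}{b\sqrt B}\Big)\log T.$$

Thus Theorem 5(b) is tight up to a logarithm throughout this range of tunings. Its three terms balance at $m=T^{3/5}$ and $b=T^{1/10}$. When $m\le T^{1/3}$, the best multiplier is $b=T^{1/6}$. The remaining entries of Table 1 follow by minimising the displayed bounds in the same way.

Finally, consider a policy of any form. The usual optimistic analysis bounds regret by
$$D_T=\sum_{t\le T}\Big[\max_{\mathbf a}r(\mathbf a;\mathbf U_t,\boldsymbol\lambda)-r(\mathbf a_t;\boldsymbol\alpha,\boldsymbol\lambda)\Big]_+,$$
where $\mathbf U_t$ is a vector of item UCBs computed before round $t$.

**Proposition 7.** *Suppose that on every instance in $\Theta$, with probability at least $7/8$, we have $U_{j,t}\ge\alpha_j$ for all $j$ and $t\le T$. Then $\sup_\theta\mathbb E D_T\ge cT^{2/3}$, whatever the policy and the construction of $\mathbf U_t$.*

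## 6 Conclusion

With unknown position biases, sorting by item-wise UCBs cannot be tuned to give $\sqrt T$ regret. The optimal exponent is $2/3$ when all items are displayed and the slot order is estimated. It is $3/5$ when the slot order is given. The algorithm for known biases is unaffected.

Our constants can be very poor in $J$ and $K$. We have not shown that the $T^{3/4}$ entry of Table 1 is attained. The widths in Theorem 6(b) are constructed for that purpose, and we do not know whether the widths (2) attain $T^{3/5}$.

## Appendix A. Proof of Regularity (Lemma 2)

**A cut inequality.** Orient the cells from items to slots. Suppose that $(\kappa_e\nabla y_e-\rho_e)_e$ is a circulation and that $\kappa_e\ge cn_e$. Then
$$|y_u-y_v|\le C\max_{S\text{ separating }u,v}\frac{\sum_{e\in S}|\rho_e|}{n(S)}.\tag{4}$$
To see this, sort the vertices by $y$. A step of size $\delta$ between consecutive values, lying between $y_u$ and $y_v$, defines a cut $S$ separating $u$ and $v$. The net flow across $S$ is zero, so $\delta\sum_S\kappa_e\le\sum_S|\rho_e|$. Summing over the steps gives (4).

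**Property (R1).** When $N_e>0$, the function $\psi_e$ is strictly increasing and vanishes at $\log(N_e/n_e)$. Hence (1) characterises the unique minimiser of a strictly convex, coercive function. It also says that $(\psi_e(\nabla\hat x_e))_e$ is a circulation.

On tame data, consecutive values of $\hat x$ differ by at most $\log128$. Otherwise every cell across the corresponding cut would carry positive flow from the higher side to the lower. So $\hat x$ is bounded. The same argument applies after one click is added.

On bounded intervals, $\psi_e'\asymp n_e$ and $|\psi_e''|\le Cn_e$. By the mean value theorem,
$$\psi_e(\nabla\hat x_e)=\kappa_e\nabla(\hat x-x)_e+\psi_e(\nabla x_e),\qquad\kappa_e\asymp n_e.$$
Since $|\psi_e(\nabla x_e)|\le C|N_e-n_e\gamma_e|$, inequality (4) gives (R1).

**Property (R3) and the upper bound in (R2).** Let $d^e$ be the change in $\hat x$ caused by adding a click to cell $e$. Subtracting the two systems (1) shows that
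$$\big(\kappa_f^e\nabla d_f^e-g_e\mathbb I\{f=e\}\big)_f\tag{5}$$
is a circulation. Here $g_e=g(\nabla\hat x_e)\asymp1$, and $\kappa_f^e\asymp n_f$ is a derivative of the modified $\psi_f$ at an intermediate point. Only cuts containing $e$ contribute to (4), so
$$|d_u^e-d_v^e|\le C/\max\{n_e,w(u,v)\}.$$
As $s_j^2=\sum_en_e(\exp(d_j^e)-1)^2$ and $d_o^e=0$,
$$|s_i^2-s_j^2|\le C\sum_en_e|d_i^e-d_j^e|\big(|d_i^e|+|d_j^e|\big)\le C/w(i,j).$$
Replacing $i$ by $o$ gives $s_j^2\le C/w(j,o)$.

**The lower bound in (R2).** Write $w=w(j,o)$ and $\kappa_f=\psi_f'(\nabla\hat x_f)$. Let $\phi$ be the potential of a unit current from $j$ to $o$ for these conductances, with $\phi_o=0$. Each cell carries current at most one, and $0\le\phi\le\phi_j\le C/w$ by (4).

We have $d_j^e=\sum_f\kappa_f\nabla\phi_f\nabla d_f^e$. Since (5) is orthogonal to $\nabla\phi$, we also have $g_e\nabla\phi_e=\sum_f\kappa_f^e\nabla\phi_f\nabla d_f^e$. Moreover,
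$$|\kappa_f^e-\kappa_f|\le Cn_f|\nabla d_f^e|+C\,\mathbb I\{f=e\}\le Cn_f/n_e.$$
It follows that $|d_j^e-g_e\nabla\phi_e|\le C/n_e^2$.

Some cell $e$ in a minimum cut between $j$ and $o$ carries current at least $1/(JK)$. For this cell, $n_e\le w$ and $c/n_e\le|\nabla\phi_e|\le C/w$, so $n_e\asymp w$. If $w$ exceeds a constant $w_0$, then $|d_j^e|\ge c/w$, and so $s_j^2\ge c/w$.

If $w\le w_0$, take $e=(j,o)$ instead. By (5), $d_j^e$ is $g_e$ times the effective resistance between $j$ and $o$ for the conductances $\kappa^e$. This resistance is at least the reciprocal of the conductance of any separating cut. Thus $s_j^2\ge c/w^2\ge c/(w_0w)$.

Finally, the same cut bound and (4) show that effective resistance is of order $1/w$. Its triangle inequality gives (R3) for Wald-type widths. ∎

## Appendix B. Proof of Concentration (Lemma 3)

A geometric variable $Y$ with mean $\gamma\le1$ satisfies $\log\mathbb E\exp(t(Y-\gamma))\le Ct^2$ for $|t|\le1/2$. Let $\Sigma_n$ be the sum of the first $n$ entries in one coordinate of one tape. Chernoff's bound and Ville's maximal inequality give
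$$P(|\Sigma_n-n\gamma|>z)\le2e^{-c\min(z^2/n,\,z)},\qquad P(\exists n:|\Sigma_n-n\gamma|>\epsilon n+D)\le2e^{-c\epsilon D}.$$

For (a), choose a large constant $n_0$. With probability bounded below, every tape starts with $n_0$ all-ones vectors. Independently, with probability at least $1/2$, all sums of the next $n$ entries deviate from their means by at most $n/128+n_0/2$. Since $\gamma\ge1/64$, these events imply $n/128\le\Sigma_n\le2n$ for all $n$. Call the resulting probability bound $2p$.

For large $C$, the two bounds in (3) hold for every tape, coordinate and $n$, except with probability $p$. Each cell total is a sum over at most $|\mathcal A|$ tapes. This proves (3), and (R1) gives the error bound.

For (b), take $z=C(\sqrt{n\log T}+\log T)$ and a union bound over $n\le T$. When $n_e\ge\log^2T$, this gives $|N_e-n_e\gamma_e|\le C\sqrt{n_e\log T}$. Tameness follows for large $T$, and (R1) applies. ∎

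## Appendix C. Proof of Regret Lower Bounds

The first $2L$ epochs fit within $T$ rounds with probability at least $1-e^{-cT}$. Each contains at least one round. Up to an additive $o(1)$, it therefore suffices to bound the expected sum of their gaps from below.

We use the following consequence of data processing, valid for any event $F$:
$$P(F)\ge\exp\Big(-\frac{KL(Q\|P)+\log2}{Q(F)}\Big).\tag{6}$$
If two instances in $\mathcal X$ have potentials within $C\Delta$, the divergence of one round or one epoch is at most $C\Delta^2$. It is zero if the instances agree on the displayed cells.

### C.1 Proof of Proposition 4

Let $u$ and $v$ be the click totals of items 1 and 2 under the optimal list $(1,2)$, which has been displayed $m$ times. Let $X$ and $Y$ be their totals under $(2,1)$, displayed $n\ge m$ times. Substitution into (1) verifies that
$$\hat\lambda_2=\sqrt{\frac{Xv}{Yu}},\qquad(m+n)\hat\alpha_1=u+\sqrt{\frac{XYu}{v}},\qquad(m+n)\hat\alpha_2=Y+\sqrt{\frac{uvY}{X}}.$$

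Suppose that $u=v=1$, $X>Y\ge1$ and $XY\ge44n$. Then $\hat\lambda_2>1$ and $\hat\alpha_1>\hat\alpha_2$. Incrementing $u$ shows that $(m+n)\beta_1\ge0.4\sqrt{XY}$. Incrementing $u,v,X,Y$ changes $(m+n)\hat\alpha_2$ by at most $1,1,1,2$ respectively, so
$$(m+n)^2\beta_2^2\le2m+5n\le7n.$$
Thus $\beta_1>\beta_2$. For every $b_l\ge0$, item 1 has the larger index and is put in slot 2.

It remains to keep these conditions true. The event $u=v=1$ has positive probability and is independent of the tape of $(2,1)$. On that tape, the increments of $X$ and $Y$ have means $1/2$ and $1/4$. By the strong law, there is an integer $D\ge28$ such that, with probability at least $1/2$, the sums of entries $2,\dots,n+1$ satisfy
$$X'_n\ge0.4n-D,\qquad0.2n-D\le Y'_n\le0.3n+D\qquad\text{for all }n.$$
Independently, the first entry is $(10D,5D)$ with positive probability. On these events, $X>Y\ge1$ and $XY\ge44n$ hold forever. ∎

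### C.2 A Trapping Lemma

**Lemma 8.** *Let $0<\Delta\le c$. In the settings of Theorem 5(a) and (b), respectively, put*
$$\Phi=B+\Delta^{-2}\qquad\text{and}\qquad\Phi=B+b\sqrt B/\Delta+\Delta^{-2}.$$
*If $C\Phi\le L$, some instance has expected total gap at least $c\Delta L\exp(-C\Phi\Delta^2)$ in the first $L$ epochs. It belongs to a finite set depending only on $J,K,\Delta$.*

*Proof.* We define a base instance $\theta^0$. For each list $\mathbf a$, we also define a decoy $\theta^{\mathbf a}$ and a true instance $\vartheta^{\mathbf a}$. Under (F) and (O) we only need lists with $a_1=1$. To *compensate* means to adjust the other factor so that every $\gamma_{a_kk}$ keeps its base value.

- In setting (a), take $\alpha_j^0=\frac14e^{-j/(2J)}$ and $\lambda_k^0=e^{-(k-1)\Delta}$. The decoy has $\lambda_k=e^{-(a_k-a_1)\Delta}$. The true instance has the base biases, with $\lambda_2$ and $\lambda_3$ exchanged if $a_2<a_3$. Compensate the attractiveness parameters in both.
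- In setting (b), take $\alpha_1^0=1/2$, $\alpha_j^0=\frac14e^{-j\Delta}$ for $j\ge2$, and $\lambda_k^0=e^{-(k-1)/K}$. Extend $\mathbf a$ to an ordering of all items. The decoy has $\alpha_1=1/2$ and $\alpha_{a_k}=\frac14e^{-k\Delta}$ for $k\ge2$. The true instance exchanges the decoy values of $a_2$ and $a_3$. Compensate the biases in both.

For small $\Delta$, all these instances lie in $\mathcal X$, have potentials within $C\Delta$ of $\theta^0$, and agree on $\mathbf a$. The list $\mathbf a$ is sorted according to $\theta^{\mathbf a}$. Under $\vartheta^{\mathbf a}\in\Theta$, its gap is at least $c\Delta$. In setting (b), all the biases remain decreasing.

**Step 1: under (F) and (O), other items rarely use slot 1.** Suppose that the data remain tame through epoch $L$ and satisfy
$$|N_e-n_e\gamma_e(\theta^0)|\le C\sqrt{n_e\log(2n_e)}+C\Delta n_e.\tag{7}$$
In $\theta^0$ we have $x_1\ge x_j+\delta$ for $j\ne1$, where $\delta=1/(2J)$. With $w=w(1,o)$, properties (R1) and (R2) give
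$$\log U_1\ge x_1-C\Delta-C\sqrt{\log(2w)/w}+\log(1+cb_l/\sqrt w).$$
After a constant number of epochs, this is at least $x_1-\delta/4$. Indeed, the error term is small when $w$ is large, and the last term covers it when $w$ is bounded, since $b_l\ge\frac12\sqrt{\log l}$.

Once cell $(j,o)$ has count $Cb^2$, the same properties give $\log U_j\le x_j+\delta/4$. Item $j\neq1$ then cannot take slot 1. So at most $CB$ of the first $L$ epochs have $a_1\ne1$. The cut around $\{1,o\}$ has weight at most $CB$, and (R2) yields
$$s_j\ge c/\sqrt B\qquad(j\ne1).\tag{8}$$

**Step 2: well-connected vertices are correctly ordered.** Let $\theta$ be the base instance or a decoy. Say that tame data *fit $\theta$ at scale $M$* if
$$|N_e-n_e\gamma_e(\theta)|\le\eta\Delta(n_e+M)\quad\text{for all }e,\qquad\eta=\frac{1}{4C_0(1+JK)}.$$
Suppose that this holds at an epoch $l\le L$, with $M\ge C\Phi$. In setting (b), assume (8) too. We claim that any two items, or any two slots, with $w(u,v)\ge M$ are ordered by the policy as they are by $\theta$.

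By (R1), their error is at most $\Delta/4$. Slot potentials differ by at least $\Delta$, so the claim holds for slots. Under (F) and (O), the prescribed part of the order already agrees with $\theta$.

For items, the bonuses change $\log(U_i/U_j)$ by at most $b|s_i-s_j|$. By (R3), this is at most $Cb/\sqrt M$, which suffices for pairs separated by a constant. The remaining pairs have $i,j\ne1$ in setting (b), and are separated by at least $\Delta$. For them, (R3) and (8) give
$$b|s_i-s_j|=\frac{b\,|s_i^2-s_j^2|}{s_i+s_j}\le\frac{Cb\sqrt B}{M}\le\frac\Delta4.$$
This proves the claim.

Now let $\mathbf a$ and $\mathbf a'$ each have at least $M$ previous displays. Within a connected component of the union of their cells, every pair of vertices has $w\ge M$. Either list fills the slots of that component with its items, and displays those items nowhere else. We obtain the following.

> (∗) If either list is selected, its restriction to each component assigns the best items of that component to its slots in the order given by $\theta$.

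**Step 3: one list becomes dominant.** Run under $\theta^0$ with good tapes, taking $\epsilon=\eta\Delta/2$. Put $A=|\mathcal A|$. Choose a large even constant $q$, and an integer $M_0$ equal to a sufficiently large constant multiple of $\Phi$, up to rounding. By (3), the data satisfy (7) and fit $\theta^0$ at scale $M_0$.

Call a list *heavy* once it has $M_0$ displays. No list is heavy during the warm start. By (∗), at most one heavy list is selected during any interval in which the set of heavy lists is constant.

That set changes at most $A$ times. It is therefore constant on one of the intervals $(M_0q^i,M_0q^{i+1}]$, $0\le i\le A$. These lie before $L$ by assumption. Within this interval, each list that is not heavy appears at most $M_0$ times. At its endpoint $\tau$, one list has occupied all but $(A+1)\tau/q$ epochs.

There are at most $A(A+1)$ choices of list and endpoint. Fix deterministic $\mathbf a$ and $\tau\le C\Phi$ for which this event, together with good tapes, has probability at least $c$. Call the joint event $E$. Under (F) and (O), Step 1 forces $a_1=1$.

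**Step 4: the decoy keeps that list dominant.** Let $Q$ be the law that uses $\theta^0$ for $\tau$ epochs and fresh tapes from $\theta^{\mathbf a}$ afterwards. With probability at least $c$, the event $E$ occurs and the fresh tapes are good for the same $\epsilon$.

On this event the data remain tame and satisfy (7). The two instances agree on $\mathbf a$, so after epoch $\tau$,
$$|N_e-n_e\gamma_e(\theta^{\mathbf a})|\le\frac{\eta\Delta n_e}{2}+\frac{C}{\eta\Delta}+\frac{C\Delta(A+1)\tau}{q}.$$
For our choices of $q$ and $M_0$, the data fit $\theta^{\mathbf a}$ at scale $M=\tau/2$. The list $\mathbf a$ already has $M$ displays and is sorted according to $\theta^{\mathbf a}$. By (∗), no other list can be selected again once it has $M$ displays.

Let $F$ be the event that at most $A\tau$ of the first $L$ epochs use a list other than $\mathbf a$. We have shown that $Q(F)\ge c$.

**Step 5: change of measure.** Stop the history at the end of epoch $L$, or as soon as lists other than $\mathbf a$ have been chosen $A\tau+1$ times. This history determines $F$. Epochs displaying $\mathbf a$ have the same law under $Q$ and $\vartheta^{\mathbf a}$, so the stopped divergence is at most $C\Phi\Delta^2$. By (6),
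$$P_{\vartheta^{\mathbf a}}(F)\ge c\exp(-C\Phi\Delta^2).$$
On $F$, at least $L/2$ epochs have gap at least $c\Delta$. ∎

### C.3 The Cost of Wide Bounds

**Lemma 9.** *If $Jm\le L$ and $b\ge\log L$, then under any of the three slot rules, some instance has expected total gap at least $c\min\{L,b\sqrt L\}$ in the first $2L$ epochs.*

*Proof.* Put $\Delta=\min\{1/2,b/\sqrt L\}$. Take $\alpha_1=e^\Delta/4$, all other $\alpha_j=1/4$, and $\lambda_k=1/2$ for $k\ge2$. Let $Z$ count the first $2L$ epochs with $a_1\ne1$. Each has gap at least $c\Delta$.

Work with good tapes and suppose that $Z<L/2$. Some epoch $l\in(L,2L]$ then has $a_1=1$, and at that epoch $n_{(1,o)}\ge L/2$.

Suppose first that slot 1 is ranked first there, so that $U_1\ge U_2$. The cut around $\{1,o\}$ gives $w:=w(2,o)\le2Z<L$. By Lemma 3 and (R2),
$$\frac{cb_l}{\sqrt w}\le C\Delta+C\sqrt{\frac{\log L}{w}}+\frac{Cb_l}{\sqrt L}.$$
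Since $b_l\ge b\ge\log L$, the middle term can be absorbed on the left. Hence $w\ge cL$ and $Z\ge cL$.

It follows that either $P(Z\ge cL)\ge p/2$, which proves the lemma, or the remaining case has probability at least $p/2$. In that case the rule is (E), $Z<L/2$, and $\hat\lambda_k\ge1$ for some $k\ge2$ at epoch $l$. Lemma 3 then gives $w(k,o)\le C$.

Take a vertex set $V$ containing slot $k$ but not $o$, with boundary weight at most $C$. It excludes item 1, since $n_{(1,o)}\ge L/2$. It contains some other item, since slot $k$ is always filled. For some fixed such $V$, the following event has probability at least $c$: among the first $L$ epochs, at most $C$ use a boundary cell of $V$, and at least $L/2$ have $a_1=1$.

Now double the attractiveness parameters in $V$ and halve the biases in $V$. The new instance lies in $\Theta$, and only boundary cells change their means. Stopping as in Step 5 and applying (6), the event still has probability at least $c$. In the new instance, an item of attractiveness $1/2$ beats item 1, and slot 1 exceeds every other bias by at least $1/2$. Every list with $a_1=1$ therefore has constant gap. ∎

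### C.4 Proof of Theorem 5

In either (a) or (b), the largest of the three summands is at least $T^{3/5}/\sqrt2$. Indeed, if $m<T^{3/5}$ and $b<T^{1/10}$, then $b\sqrt B<\sqrt2\,T^{2/5}$. It suffices to prove the bound for the largest summand.

Take $\alpha_1=1$ and all other attractiveness parameters and all biases except $\lambda_1$ equal to $1/2$. On this instance, the warm start costs $c\min\{m,T\}$. This handles the first summand, and also the case $Jm>L$.

If the second summand is largest, then $b\ge\log L$ and Lemma 9 applies.

If the third is largest, apply Lemma 8 with $\Delta=c/\sqrt B$ in (a) and $\Delta=c/(b\sqrt B)$ in (b). In both cases $\Phi\le C\Delta^{-2}\le CT^{4/5}$, so the hypothesis holds and the exponential factor is bounded below.

For (c), fix a small $\Delta$. Then $\Phi=O(\log T)$, and $\Phi\Delta^2\le C'(1+\Delta\log T)$ with $C'$ independent of $\Delta$. Lemma 8 gives regret at least $T^{1-\varepsilon}$ for all large $T$ on some member of a fixed finite set. One member serves for infinitely many $T$. ∎

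### C.5 Proof of Proposition 7

Let $\theta$ have $\alpha_j=\frac12e^{-j/J}$ and $\lambda_k=e^{-(k-1)/K}$. Every list other than $\mathbf a=(1,\dots,K)$ has gap at least $c$. Form $\theta'$ by multiplying $\alpha_2$ by $e^\Delta$ and $\lambda_2$ by $e^{-\Delta}$, with $\Delta=c'T^{-1/3}$.

Let $\sigma$ be the first round by which other lists have been used $\lceil T^{2/3}\rceil$ times, or $T$ if there is none. The instances agree on $\mathbf a$. For small $c'$, Pinsker's inequality bounds the total variation distance of the stopped histories by $1/8$.

So with probability at least $5/8$ under $\theta$, the UCBs are valid and also satisfy $U_{2,t}\ge e^\Delta\alpha_2$ for all $t\le\sigma$. On this event, either $T^{2/3}$ rounds each contribute $c$ to $D_T$, or all $T$ rounds contribute $c\Delta$. ∎

## Appendix D. Proof of Regret Upper Bounds (Theorem 6)

Regret is at most $K+1$ times the expected total gap of the first $T$ epochs. We work on the event of Lemma 3(b), whose complement costs $O(1)$. The warm start costs $O(m)$.

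### D.1 Part (a)

All $w(u,v)\ge m$, so each $U_j$ and $\hat\lambda_k$ is within $O(\sqrt{\log T/m})$ of its true parameter. The selected list maximises $\sum_k\tilde\lambda_kU_{a_k}$. Here $\tilde\lambda_k$ is $\hat\lambda_k$ under (E), $\min(1,\hat\lambda_k)$ under (F), and $\lambda_k$ under (O). Its gap is therefore $O(\sqrt{\log T/m})$, which gives the result. ∎

### D.2 Part (b)

Use either estimator in (1). We first define target lists, and then give regular widths that select them.

**Target lists.** Maintain an ordered partition of the items into blocks, which occupy consecutive ranks. Ranks $1,\dots,K$ are the slots, and later ranks are not displayed. Initially there is one active block.

Put $\nu_r=4^rm$, and regard the warm start as phase 0. Phase $r\ge1$ lasts $J!\,\nu_r$ epochs. During it, each active block is rotated cyclically through its ranks, and each frozen block keeps a fixed arrangement.

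Each block has a *level* $W$. At the end of phase $r$, set the level of the first block to $\nu_r$. Then *review* every active block: sort it by $\hat x$, and split it wherever consecutive values differ by more than
$$h=\Gamma b\sqrt W/\nu_r,\qquad\Gamma=4(C_1+1).$$
The pieces inherit $W$ and record $h$. A piece other than the overall first block is frozen permanently if it has no displayed rank, or if $\nu_{r+1}\log T>b^2W$.

**Accuracy.** Two items in a block under review have $w(i,j)\ge\nu_r$, and the block satisfies $\nu_r\log T\le b^2W$. Their error is thus at most $h/4$, both at the review and at all later times. From then on, for true and estimated potentials alike:

- the spread within each piece is at most $(J+1)h$;
- items in different pieces are correctly ordered, with separation at least $h/2$.

Since $\hat x$ is bounded, the first block can only split when $\nu_r\ge cb^2$. Every other block therefore has $W\ge cB$.

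**Regret of the targets.** The blocks are correctly ordered, so the gap of a target list is at most $C$ times the largest $h$ among displayed blocks.

Over phase $r+1$, active blocks cost at most $C\nu_rh\le Cb\sqrt T$. There are $O(\log T)$ phases. A displayed frozen block has
$$h\le\frac{4\Gamma\log T}{b\sqrt W}\le\frac{C\log T}{b\sqrt B}.$$
Summing gives the claimed bound.

**Widths.** For an item $j$ in a block $D$ of level $W$, define $s_j$ by
$$U_j=\hat\alpha_j(1+bs_j)=\max_{i\in D}\hat\alpha_i\,(1+b/\sqrt W).$$
Indices are tied within blocks, and we break ties according to the target.

Items separated by splitting a block other than the first have equal levels, so their indices are correctly ordered. For items separated by splitting the first block, the separation $h/2$ exceeds $b/\sqrt W$, where $W$ is the lower item's level. Their indices are correctly ordered too. Sorting by $U$ therefore selects the target.

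Suppose that $D$ was last reviewed at the end of phase $r$. The bound on its spread gives
$$0\le s_j-W^{-1/2}\le C\min(1,h)\big(b^{-1}+W^{-1/2}\big)\le C\sqrt W/\nu_r.$$
The last inequality uses $W=\nu_r$ for the first block and $W\ge cb^2$ for the others. Since $W\le\nu_r$, it follows that
$$0\le s_j^2-1/W\le C/\nu_r.\tag{9}$$

**Regularity.** A split at the end of phase $r$ defines a cut, by taking all items and slots ranked above it. No later target uses a cell of this cut, so its weight remains at most $C\nu_r$.

For (R2), cell $(j,o)$ has count at least $W$. Outside the first block, the split that removed $j$ from the first block gives $w(j,o)\le CW$. Inside it, the total number of epochs is at most $CW$. Thus $w(j,o)\asymp W$, and (9) gives (R2).

For (R3), first let $i,j$ share a block last reviewed after phase $r$. If it is active, at most $C\nu_r$ epochs have elapsed. If it is frozen, the cut around $i$ and its slot, if it has one, has gained no weight since that review. In both cases $w(i,j)\le C\nu_r$, and (9) applies.

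Next let $i,j$ have been separated after phase $r$, so again $w(i,j)\le C\nu_r$. Their levels are either equal or both at least $\nu_r$, and their last reviews were no earlier than this one. By (9), $|s_i^2-s_j^2|\le C/\nu_r$, which is (R3).

Finally, define the policy to use these widths whenever they satisfy (R2) and (R3) with the constants just obtained. Otherwise it uses the widths (2). By Lemma 2, it is regular on all tame data. On the event of Lemma 3(b), it always selects the target. ∎
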